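\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cl}{C\kern-0.1em\ell}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Generalized Lipschitz Groups in Clifford Geometric Algebras:\\
A Short Proof Based on Commutation Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem behind the Generalized Lipschitz Group Equivariant Neural Networks (GLGENN) of Filimoshina and Shirokov. The theorem describes, in terms of two norm functions, the groups that preserve the four subspaces of quaternion types in a geometric (Clifford) algebra, and it gives inclusions between these groups. Existing proofs depend on a classification of the centralizers and twisted centralizers of fixed grades. We replace this classification by one observation: if $1\le m<l$ and all products of $m$ out of $l$ given signs agree, then the signs themselves agree. The argument is the same for every dimension and signature, degenerate or not.
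\end{abstract}

\section{Introduction}

A neural network is equivariant when transforming its input by a symmetry transforms its output accordingly. For rotations and reflections, geometric algebras (GAs) are a convenient setting, because these symmetries are induced by elements of the Lipschitz group through the twisted adjoint representation \citep{ABS}. \citet{cgenn} use this fact to build networks whose weights are attached to the grades of a multivector. \citet{glgenn} introduce GLGENN, in which grades that are congruent modulo $4$ share their weights.

The main theorem behind GLGENN \citep[Theorem~3.2]{glgenn} concerns the stabilizers of the four resulting subspaces under the adjoint and twisted adjoint representations. \citet{inner} and \citet{genspin} study these groups in non-degenerate GAs. For arbitrary GAs, the known proof has two parts. The first is a computation with the reversion and Clifford conjugation, which turns the question into one about centralizers \citep[Lemma~3.3]{deg}. The second, which carries the difficulty, is the explicit determination of the centralizers and twisted centralizers of fixed grades \citep[Theorem~3.6]{cen}. This classification consists of four direct-sum formulas, uses three auxiliary lemmas, and lists the Grassmann case separately. The required relations between centralizers are then obtained by comparing the formulas \citep[Remark~3.7 and Theorem~5.1]{cen}. The most recent treatment known to us \citep[Theorems~6.1 and~6.6]{lie26} takes the same route.

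The purpose of this note is to remove the classification from the proof. The statements are due to the authors cited above, and our contribution is to their proofs:
\begin{itemize}
\item \textbf{Direct comparison of centralizers.} One exchange of indices yields all the inclusions between centralizers that the theorem needs (Lemma~\ref{lem:signs}).
\item \textbf{A uniform proof of the main theorem.} The eight equalities and all the inclusions follow from this lemma and the classical computation with norms. We use only the basic properties of GAs listed in Section~\ref{sec:background}, with no cases according to dimension or signature.
\item \textbf{Self-contained consequences for equivariance.} We also derive the subgroup, factorization, and equivariance statements that connect the theorem with GLGENN.
\end{itemize}

Section~\ref{sec:background} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusions} concludes. The whole proof of the main theorem is in Appendices~\ref{app:cen} and~\ref{app:main}. Appendices~\ref{app:sub} and~\ref{app:orth} deal with its consequences.

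\section{Theoretical Background}\label{sec:background}

\subsection{Geometric (Clifford) Algebras}

Let $V$ be $\mathbb{R}^{p,q,r}$ or $\mathbb{C}^{p+q,0,r}$, of dimension $n=p+q+r\ge1$, with bilinear form $\bb$ and quadratic form $\q(v)=\bb(v,v)$. We write $\Cl$ for its \emph{geometric algebra} $\Cl_{p,q,r}$ \citep{lounesto} and omit the indices $p,q,r$ throughout. The algebra has identity $e$ and anticommuting generators $e_1,\ldots,e_n$, where $e_a^2=\pm e$ for $a\le p+q$ and $e_a^2=0$ for $a>p+q$. The last $r$ generators span the \emph{radical} $\Lambda^1_r$ of $V$ and, together with $e$, generate the \emph{Grassmann subalgebra} $\Lambda_r$.

For $A=\{a_1<\cdots<a_m\}\subseteq\{1,\ldots,n\}$, put $e_A:=e_{a_1}\cdots e_{a_m}$, with $e_\varnothing:=e$. These are the \emph{basis elements} of $\Cl$. Any two of them commute up to sign, and $e_Ae_B$ is a scalar multiple, possibly zero, of $e_{A\triangle B}$, where $\triangle$ is the symmetric difference. The $e_A$ with $|A|=m$ span the subspace $\Cl^m$ of \emph{grade} $m$. Thus $\Cl^1=V$, and $\Cl^m=\{0\}$ for $m>n$. The sums of the even and of the odd grades are $\Cl^{(0)}$ and $\Cl^{(1)}$, and the \emph{subspaces of quaternion types} are
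\[
\Cl^{\ov k}:=\Cl^k\oplus\Cl^{k+4}\oplus\Cl^{k+8}\oplus\cdots,\qquad k=0,1,2,3.
\]
The corresponding projections are $\langle\cdot\rangle_{(0)}$, $\langle\cdot\rangle_{(1)}$, and $\langle\cdot\rangle_{\ov k}$.

The \emph{grade involution} $U\mapsto\widehat U$ is the automorphism acting on $\Cl^m$ as $(-1)^m$. The \emph{reversion} $U\mapsto\widetilde U$ is the antiautomorphism acting on $\Cl^m$ as $(-1)^{m(m-1)/2}$. They commute, and their composition is the \emph{Clifford conjugation}. On $\Cl^{\ov0},\Cl^{\ov1},\Cl^{\ov2},\Cl^{\ov3}$, the reversion and the Clifford conjugation act by the pairs of signs
\begin{equation}\label{eq:pairs}
(+,+),\qquad(+,-),\qquad(-,-),\qquad(-,+).
\end{equation}
The pairs are distinct, so the $\Cl^{\ov k}$ are exactly the joint eigenspaces of these two antiautomorphisms.

\subsection{Lipschitz Groups and Twisted Adjoint Representations}

For a subset $\mathrm H\subseteq\Cl$, let $\mathrm H^\times$ consist of its elements that are invertible in $\Cl$. For $T\in\Cl^\times$, the \emph{adjoint representation} and the two \emph{twisted adjoint representations} are given by
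\[
\ad_T(U):=TUT^{-1},\qquad
\check{\ad}_T(U):=\widehat TUT^{-1},\qquad
\tilde{\ad}_T(U):=T\langle U\rangle_{(0)}T^{-1}+\widehat T\langle U\rangle_{(1)}T^{-1}.
\]
If $T$ is even or odd, then $\tilde{\ad}_T$ is an algebra automorphism, because
\begin{equation}\label{eq:hom}
\tilde{\ad}_T(U)=TUT^{-1}\quad\text{for even }T,\qquad
\tilde{\ad}_T(U)=T\widehat UT^{-1}\quad\text{for odd }T.
\end{equation}
The \emph{Lipschitz group} and the two \emph{norm functions} are
\[
\tilde\Gamma^1:=\{T\in\Cl^\times:\ \widehat T\,\Cl^1\,T^{-1}\subseteq\Cl^1\},\qquad
\psi(T):=\widetilde TT,\qquad \chi(T):=\widehat{\widetilde T}T.
\]

\section{Theoretical Results}\label{sec:results}

\subsection{Generalized Lipschitz Groups}

For $k=0,1,2,3$, let $\Gamma^{\ov k}$, $\check\Gamma^{\ov k}$, and $\tilde\Gamma^{\ov k}$ consist of all $T\in\Cl^\times$ for which $\ad_T$, $\check{\ad}_T$, and $\tilde{\ad}_T$, respectively, map $\Cl^{\ov k}$ into itself. The $\tilde\Gamma^{\ov k}$ are the \emph{generalized Lipschitz groups}. By definition,
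\begin{equation}\label{eq:tilde}
\tilde\Gamma^{\ov k}=\Gamma^{\ov k}\quad(k=0,2),\qquad
\tilde\Gamma^{\ov k}=\check\Gamma^{\ov k}\quad(k=1,3).
\end{equation}
For $m\ge0$, the \emph{centralizer} and the \emph{twisted centralizer} of $\Cl^m$ are
\[
\Z^m:=\{X\in\Cl:\ XU=UX\ \ \forall U\in\Cl^m\},\qquad
\check\Z^m:=\{X\in\Cl:\ \widehat XU=UX\ \ \forall U\in\Cl^m\}.
\]
Finally, with $k=1,2,3$, put
\begin{align*}
\Q^{\ov k}&:=\{T\in\Cl^\times:\ \psi(T),\chi(T)\in\Z^{k\times}\},&
\Q^{\ov 0}&:=\{T\in\Cl^\times:\ \psi(T),\chi(T)\in\Z^{4\times}\},\\
\check\Q^{\ov k}&:=\{T\in\Cl^\times:\ \psi(T),\chi(T)\in\check\Z^{k\times}\},&
\check\Q^{\ov 0}&:=\{T\in\Cl^\times:\ \psi(T),\chi(T)\in\langle\Z^4\rangle_{(0)}^\times\}.
\end{align*}
The main theorem is the following.

\begin{theorem}[{\citealp[Theorem~3.2]{glgenn}}]\label{thm:main}
For every signature $(p,q,r)$ and every $k=0,1,2,3$,
\begin{equation}\label{eq:equalities}
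\Gamma^{\ov k}=\Q^{\ov k},\qquad \check\Gamma^{\ov k}=\check\Q^{\ov k},
\end{equation}
and
\begin{equation}\label{eq:inclusions}
\Gamma^{\ov1}\subseteq\Gamma^{\ov k}\subseteq\Gamma^{\ov0},\qquad
\check\Gamma^{\ov k}\subseteq\Gamma^{\ov0},\qquad
\check\Gamma^{\ov1}\subseteq\Gamma^{\ov2},\qquad
\check\Gamma^{\ov1}\subseteq\check\Gamma^{\ov3}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:norm} places the two norms in an intersection of centralizers, and Lemma~\ref{lem:signs} shows that the centralizers of positive grade in it are nested. See Appendix~\ref{app:main}.
\end{proof}

The symmetry group used in GLGENN is $\tilde\Gamma^{\ov1}$, which has the following properties.

\begin{theorem}[{\citealp[Theorems~3.1 and~3.3]{glgenn}}]\label{thm:sub}
For $k=0,1,2,3$,
\[
\tilde\Gamma^1\subseteq\tilde\Gamma^{\ov1}\subseteq\tilde\Gamma^{\ov k},\qquad
\tilde\Gamma^{\ov1}\subseteq(\Cl^{(0)\times}\cup\Cl^{(1)\times})\Lambda_r^\times .
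\]
If $n\le4$, then $\tilde\Gamma^1=\tilde\Gamma^{\ov1}$.
\end{theorem}
\begin{proof}
We deduce this from Theorem~\ref{thm:main} in Appendix~\ref{app:sub}.
\end{proof}

\subsection{Orthogonal Groups and Equivariant Mappings}

Let $\OO_{\Lambda^1_r}(V,\q)$ be the group of invertible linear maps of $V$ that preserve $\q$ and fix the radical pointwise. For $r=0$ it is the whole orthogonal group. Each of its elements $\Phi$ extends uniquely to an automorphism of $\Cl$, also denoted by $\Phi$.

\begin{theorem}[{\citealp[Theorem~3.4]{glgenn}}]\label{thm:orth}
Let $\mathrm H\subseteq\Cl^\times$ be a group containing $\tilde\Gamma^1$, for example $\mathrm H=\tilde\Gamma^{\ov1}$. A mapping $f:\Cl\to\Cl$ that commutes with $\tilde{\ad}_T$ for all $T\in\mathrm H$ commutes with every $\Phi\in\OO_{\Lambda^1_r}(V,\q)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:refl}, $\Phi=\tilde{\ad}_T$ for some $T\in\tilde\Gamma^1$.
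\end{proof}

\begin{theorem}[{\citealp[Theorems~3.5 and~3.6]{glgenn}}]\label{thm:layers}
For $T\in(\Cl^{(0)\times}\cup\Cl^{(1)\times})\Lambda_r^\times$, the map $\tilde{\ad}_T$ is an algebra automorphism, so it commutes with polynomials with scalar coefficients. For $T\in\tilde\Gamma^{\ov1}$, it also commutes with the four projections $\langle\cdot\rangle_{\ov k}$.
\end{theorem}
\begin{proof}
Write $T=SL$ with $S$ even or odd and $L\in\Lambda_r^\times$. By \eqref{eq:z1} below, $vL=\widehat Lv$ and $v\widehat L=Lv$ for all $v\in V$. Hence $UL=LU$ for even $U$ and $UL=\widehat LU$ for odd $U$. This gives $\tilde{\ad}_T=\tilde{\ad}_S$, which is an automorphism by \eqref{eq:hom}. If $T\in\tilde\Gamma^{\ov1}$, then by Theorem~\ref{thm:sub} the linear map $\tilde{\ad}_T$ preserves each summand of $\Cl=\bigoplus_k\Cl^{\ov k}$, and so commutes with the projections.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

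The description of the generalized Lipschitz groups by norm functions depends only on inclusions between centralizers, and these inclusions can be proved without finding the centralizers. The resulting proof of Theorem~\ref{thm:main} never uses the values of the squares $e_a^2$. It therefore applies unchanged to any finite-dimensional quadratic space over a field of characteristic different from $2$, once an orthogonal basis is chosen. The formulas of \citet{cen} remain the tool for writing the conditions on $\psi(T)$ and $\chi(T)$ in coordinates.

\appendix

\section{Centralizers and Twisted Centralizers}\label{app:cen}

We treat $\ad$ and $\check{\ad}$ together. Let $X'$ mean either $X$ throughout (the \emph{plain case}) or $\widehat X$ throughout (the \emph{twisted case}), and put
\[
\Y^m:=\{X\in\Cl:\ X'U=UX\ \ \forall U\in\Cl^m\}.
\]
Thus $\Y^m$ is $\Z^m$ in the plain case and $\check\Z^m$ in the twisted case. The first lemma is a standard reduction; compare \citet[Lemma~4.3]{eberlein}.

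\begin{lemma}\label{lem:basis}
Each $\Y^m$ is spanned by the basis elements that it contains.
\end{lemma}
\begin{proof}
For fixed $B$, the linear map $X\mapsto X'e_B-e_BX$ sends $e_A$ to a scalar multiple of $e_{A\triangle B}$. Different sets $A$ give different sets $A\triangle B$. So if the map annihilates $X$, it annihilates every basis element occurring in $X$. Apply this to all $B$ with $|B|=m$.
\end{proof}

The next lemma takes the place of the classification. \citet[Remark~3.7]{cen} deduce these inclusions from their explicit formulas; their Lemmas~3.1 and~3.2 prove two related inclusions for odd elements term by term. For bivectors in a non-degenerate algebra, comparing two indices is a familiar device; see \citet[Lemma~2.1]{AH}.

\begin{lemma}\label{lem:signs}
Let $1\le m<l$. Then
\[
\text{\rm(a)}\quad \Y^m\subseteq\Y^l\ \text{ if $l-m$ is even};\qquad\qquad
\text{\rm(b)}\quad \Y^m\subseteq\Z^l\ \text{ if $l$ is even}.
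\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basis}, it suffices to test a basis element $X\in\Y^m$ against a basis element $e_B$ with $|B|=l$. If $Xe_B=0$, then $X'e_B$ and $e_BX$ vanish too, and both required identities hold. So let $Xe_B\ne0$.

Choose signs $\varepsilon$ and $s_a$ $(a\in B)$ with $X'=\varepsilon X$ and $e_aX=s_aXe_a$. For $J\subseteq B$ we have
\[
e_JX=\Big(\prod_{a\in J}s_a\Big)Xe_J,
\]
and $Xe_J\ne0$ because $Xe_B=\pm Xe_Je_{B\setminus J}$. Hence $X\in\Y^m$ gives
\[
\prod_{a\in J}s_a=\varepsilon\qquad\text{for all }J\subseteq B\text{ with }|J|=m.
\]
Given distinct $a,b\in B$, pick $K\subseteq B\setminus\{a,b\}$ with $|K|=m-1$, which is possible since $0\le m-1\le l-2$. Comparing $J=K\cup\{a\}$ with $J=K\cup\{b\}$ shows that $s_a=s_b$. So all the $s_a$ equal one sign $s$, and
\[
s^m=\varepsilon,\qquad e_BX=s^lXe_B.
\]
If $l-m$ is even, then $s^l=\varepsilon$ and $e_BX=X'e_B$. If $l$ is even, then $s^l=1$ and $e_BX=Xe_B$.
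\end{proof}

The last lemma is the computation of \citet[Lemma~3.3]{deg}, carried out once for all cases. For vectors it goes back at least to \citet{ABS}.

\begin{lemma}\label{lem:norm}
Let $T\in\Cl^\times$ and $U\in\Cl^{\ov k}$. Then $T'UT^{-1}\in\Cl^{\ov k}$ if and only if $N'U=UN$ for both $N=\psi(T)$ and $N=\chi(T)$.
\end{lemma}
\begin{proof}
Put $W:=T'UT^{-1}$. Let $*$ be the reversion or the Clifford conjugation, and let $\lambda$ be the sign by which it acts on $\Cl^{\ov k}$. By \eqref{eq:pairs}, $W\in\Cl^{\ov k}$ if and only if $W^*=\lambda W$ for both choices of $*$. Now $W^*=\lambda(T^*)^{-1}U(T')^*$. Multiplying by $T^*$ on the left and by $T$ on the right, we get
\[
W^*=\lambda W\iff U\,(T')^*T=T^*T'\,U\iff UN=N'U,\qquad\text{where }N:=(T')^*T.
\]
The two choices of $*$ give $N=\psi(T)$ and $N=\chi(T)$, in this order in the plain case and in the opposite order in the twisted case.
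\end{proof}

\section{Generalized Lipschitz Groups in $\Cl_{p,q,r}$}

\subsection{The Groups $\Gamma^{\ov k}$, $\check\Gamma^{\ov k}$, $\Q^{\ov k}$, and $\check\Q^{\ov k}$}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T\in\Cl^\times$, so that $\psi(T)$ and $\chi(T)$ are invertible. By Lemma~\ref{lem:norm},
\[
T'\,\Cl^{\ov k}\,T^{-1}\subseteq\Cl^{\ov k}
\iff
\psi(T),\chi(T)\in\Y^k\cap\Y^{k+4}\cap\Y^{k+8}\cap\cdots.
\]
By Lemma~\ref{lem:signs}(a), the intersection is $\Y^k$ for $k=1,2,3$ and $\Y^0\cap\Y^4$ for $k=0$. Since $\Z^0=\Cl$ and $\check\Z^0=\Cl^{(0)}$, we have
\[
\Z^0\cap\Z^4=\Z^4,\qquad
\check\Z^0\cap\check\Z^4=\Cl^{(0)}\cap\Z^4=\langle\Z^4\rangle_{(0)},
\]
where the last equality holds by Lemma~\ref{lem:basis}. This proves \eqref{eq:equalities}.

In both the plain and the twisted case, Lemma~\ref{lem:signs} also gives
\[
\Y^1\subseteq\Y^3,\qquad \Y^1\subseteq\Z^2,\qquad \Y^1,\Y^2,\Y^3\subseteq\Z^4 .
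\]
Together with $\langle\Z^4\rangle_{(0)}\subseteq\Z^4$ and \eqref{eq:equalities}, these yield all the inclusions \eqref{eq:inclusions}.
\end{proof}

\begin{remark}
The exchange of indices needs $m\ge1$. This is why the conditions for $k=0$ involve grade $4$, while those for $k=1,2,3$ involve only grade $k$.
\end{remark}

\subsection{Ordinary and Generalized Lipschitz Groups}\label{app:sub}

For the consequences of the main theorem we need one well-known twisted centralizer:
\begin{equation}\label{eq:z1}
\check\Z^1=\Lambda_r.
\end{equation}
Indeed, $e_ae_A=\widehat{e_A}e_a$ if $a\notin A$, and $e_ae_A=-\widehat{e_A}e_a$ if $a\in A$. In the second case the products vanish exactly when $e_a^2=0$. So $e_A\in\check\Z^1$ if and only if $e_a^2=0$ for all $a\in A$, and Lemma~\ref{lem:basis} gives \eqref{eq:z1}.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $T\in\tilde\Gamma^1$. The twisted case of Lemma~\ref{lem:norm}, applied to all $U\in\Cl^1$, gives $\psi(T),\chi(T)\in\check\Z^1$. Thus $T\in\check\Q^{\ov1}=\tilde\Gamma^{\ov1}$. The inclusions $\tilde\Gamma^{\ov1}\subseteq\tilde\Gamma^{\ov k}$ follow from \eqref{eq:tilde} and \eqref{eq:inclusions}. For $n\le4$ we have $\Cl^{\ov1}=\Cl^1$, so $\tilde\Gamma^{\ov1}=\tilde\Gamma^1$.

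For the factorization we use an idea from the proof of Theorem~4.6 of \citet{some}. An element of $\Lambda_r$ is the sum of its scalar part and a nilpotent element. So it is invertible exactly when its scalar part is non-zero, and its inverse then lies in $\Lambda_r$. For $T\in\tilde\Gamma^{\ov1}=\check\Q^{\ov1}$, formula \eqref{eq:z1} therefore gives
\[
L:=T^{-1}\widehat T=\psi(T)^{-1}\widehat{\chi(T)}\in\Lambda_r .
\]
The scalar parts of $e+L$ and $e-L$ add up to $2$, so $e\pm L\in\Lambda_r^\times$ for some choice of sign. With this sign, $S:=T\pm\widehat T=T(e\pm L)$ is invertible and is even or odd, and $T=S(e\pm L)^{-1}$.
\end{proof}

\section{Lipschitz Groups and Orthogonal Groups}\label{app:orth}

The following proof is the usual reflection argument for Witt's theorem \citep[Chapter~I]{lam}, which works unchanged in the presence of a radical.

\begin{lemma}\label{lem:refl}
For every $\Phi\in\OO_{\Lambda^1_r}(V,\q)$ there is $T\in\tilde\Gamma^1$ with $\Phi=\tilde{\ad}_T$ on $\Cl$.
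\end{lemma}
\begin{proof}
A vector $v$ with $\q(v)\ne0$ defines the reflection
\[
\rho_v(x):=\widehat vxv^{-1}=x-2\,\frac{\bb(x,v)}{\q(v)}\,v,\qquad x\in V,
\]
which lies in $\OO_{\Lambda^1_r}(V,\q)$. Suppose that $a\le p+q$ and that $\Phi$ fixes $e_1,\ldots,e_{a-1}$. Put $u:=\Phi(e_a)$, so that $\q(u-e_a)+\q(u+e_a)=4\q(e_a)\ne0$. If $\q(u-e_a)\neq0$, then $\rho_{u-e_a}$ sends $u$ to $e_a$. Otherwise $\rho_{e_a}\rho_{u+e_a}$ does. These reflections fix $e_1,\ldots,e_{a-1}$, which are orthogonal to both $u$ and $e_a$. Composing $\Phi$ with them for $a=1,\ldots,p+q$ in turn, we reach the identity.

Hence $\Phi=\rho_{v_1}\cdots\rho_{v_j}$ on $V$ for some $j\ge0$. The element $T:=v_1\cdots v_j$ satisfies $\widehat TxT^{-1}=\Phi(x)$ for all $x\in V$, so $T\in\tilde\Gamma^1$. It is even or odd, so $\tilde{\ad}_T$ is an automorphism by \eqref{eq:hom}. The automorphisms $\tilde{\ad}_T$ and $\Phi$ agree on the generators, and hence on $\Cl$.
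\end{proof}

\end{document}
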